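# The Expressive Power of Phenesthe+ on Long Intervals of Event and State Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** TPhL, the temporal logic of the event processing system Phenesthe+, describes instantaneous events, states, and dynamic phenomena that hold on overlapping intervals. Pitsikalis, Lisitsa and Totzke showed that its fragment without dynamic phenomena is as expressive as LTL. For the complete language they obtained only a strict inclusion in dyadic first-order logic.

We extend their equivalence to the complete language, for inputs consisting of events and states and for sufficiently long bounded intervals. Every definable set of intervals is first-order, has bounded overlap, and is closed under exchanging the endpoints of nested intervals. Conversely, these conditions imply definability by a single formula if at most $w$ intervals overlap and all are longer than $28w$. This threshold is optimal up to a constant factor. Over the same inputs, and with no restriction to long intervals, we characterise the fragment without `overlaps` and the extensions with disjunction and negation. The criteria are decidable for first-order specifications.

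## 1 Introduction

A language for complex event processing must describe activities that take time and run concurrently. To know what such a language can specify, one needs to know which sets of intervals its formulae select. For sets of instants the standard answer is Kamp's theorem [8], by which Linear Temporal Logic (LTL) selects exactly the first-order definable ones.

Pitsikalis, Lisitsa and Totzke [10] proved a theorem of this kind for TPhL⁻, the part of their logic TPhL that deals with events and states. It leaves out the seven relations, such as `meets` and `overlaps`, that build dynamic phenomena. The complete language is known to be strictly weaker than dyadic first-order logic (DFO), because it cannot negate a dynamic input predicate. This does not tell us what the relations can define. Comparisons with the interval logics HS [5] and CDT [13], and the study of a variant with negation, are left open in [10].

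We study the complete language over the models used for the LTL equivalence, in which the input consists of events and states. Formulae are compared on bounded intervals. Two invariants govern the answer. The *width* of a phenomenon is the largest number of its intervals in progress at once. The *exchange property* says that, for $a<b<c<d$, a phenomenon holding on $[a,d]$ and $[b,c]$ also holds on $[a,c]$ and $[b,d]$. In this setting our contributions are:

- We show that every TPhL formula is first-order, has finite width and has the exchange property. We prove the converse for phenomena of width at most $w$ whose intervals are longer than $28w$ (Theorem 4). A minimum length of $w-1$ does not suffice (Theorem 5).
- We characterise the fragment without `overlaps` on intervals of all lengths (Theorem 3).
- We show that adding disjunction gives exactly the first-order phenomena of finite width, and that adding negation gives all first-order phenomena (Theorem 6). It follows that TPhL is strictly weaker than HS, while TPhL with negation matches CDT (Theorem 7).
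- We show that these criteria are decidable for first-order specifications (Theorem 8).

The main difficulty is that dynamic formulae have no disjunction. The usual normal forms for first-order formulae are case distinctions, and we must replace them by a single sequence of steps that handles every case.

Section 2 recalls the language and Section 3 gives examples. Section 4 contains the expressiveness results and Section 5 the decision procedures. Section 6 discusses related work and open questions.

## 2 The Language of Phenesthe

**Syntax.** We use the propositional language of [10] over a finite signature with at least one event predicate $e$. Instantaneous formulae $\alpha,\beta$ and state formulae $\sigma$ are given by

$$\alpha ::= e \mid \neg\alpha \mid \alpha\wedge\alpha \mid \alpha\vee\alpha \mid \mathsf{start}(\sigma)\mid \mathsf{end}(\sigma)\mid \alpha\in\sigma,$$

$$\sigma ::= s \mid \alpha\rightarrowtail\alpha \mid \alpha\looparrowright\alpha \mid \sigma\sqcup\sigma\mid\sigma\sqcap\sigma\mid\sigma\setminus\sigma\mid\sigma\ \mathsf{filter}_{\square}\ n.$$

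These make up TPhL⁻. We write $\top$ for $e\vee\neg e$ and $\bot$ for $\neg\top$.

A *dynamic* formula is a dynamic predicate, or two formulae joined by one of the relations below. State and dynamic formulae are called *durative*. An instantaneous formula may be the left argument of `starts` or `finishes`, the right argument of `contains`, or either argument of `before`. All other arguments must be durative.

**Semantics.** Time is $\mathbb N$. An event predicate holds at a set of instants. A state predicate holds on disjoint intervals $[x,y]$ with $x<y$, possibly followed by an interval $[x,\infty)$. A model is *basic* if all dynamic input predicates are empty. From now on all models are basic.

The formulae $\mathsf{start}(\sigma)$ and $\mathsf{end}(\sigma)$ hold at the left and right ends of the intervals of $\sigma$. The formula $\alpha\in\sigma$ holds at those instants of $\alpha$ that belong to an interval of $\sigma$, bounded or not.

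An interval of $\alpha\rightarrowtail\beta$ opens at an instant of $\alpha$, unless one is already open, and closes at the next instant of $\beta\wedge\neg\alpha$, if there is one. An interval of $\alpha\looparrowright\beta$ joins an instant of $\alpha$ to a later instant of $\beta\wedge\neg\alpha$, with neither in between. The other state operators are union, intersection, difference and selection by length. We need them only through Theorem 1.

We identify an instant $t$ with $[t,t]$, and write $\phi[x,y]$ when $\phi$ holds on $[x,y]$. The relations hold on a bounded interval $[x,y]$ as follows.

| Formula | Condition |
|---|---|
| $\phi$ `meets` $\psi$ | $\phi[x,z]$ and $\psi[z,y]$ for some $z$ |
| $\phi$ `overlaps` $\psi$ | $\phi[x,v]$ and $\psi[u,y]$ for some $x<u<v<y$ |
| $\phi$ `equals` $\psi$ | $\phi[x,y]$ and $\psi[x,y]$ |
| $\phi$ `starts` $\psi$ | $\psi[x,y]$, and $\phi[x,v]$ for some $x\le v<y$ |
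| $\phi$ `finishes` $\psi$ | $\psi[x,y]$, and $\phi[u,y]$ for some $x<u\le y$ |
| $\phi$ `contains` $\psi$ | $\phi[x,y]$, and $\psi[u,v]$ for some $x<u\le v<y$ |
| $\phi$ `before` $\psi$ | $\phi[x,v]$ and $\psi[u,y]$ for some $v<u$, with no right end of $\phi$ and no left end of $\psi$ strictly between $v$ and $u$ |

Our proofs are unaffected by whether the left end of an unbounded state interval counts in the last row.

**Queries.** A *query* $R$ assigns to each model a set of intervals $[x,y]$ with $x<y<\infty$, called its *members*. It is *definable* if one durative formula holds on exactly these bounded intervals in every model.

A query is *first-order* if it is given by a formula $\theta(x,y)$ of the first-order monadic logic of order (FOMLO). As in [10], the unary predicates are the events, together with three marks for each state predicate that indicate its left ends, interior instants and right ends.

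An interval $[x,y]$ has *length* $y-x$, and it *covers* $t$ if $x\le t<y$. Each of the following conditions is required in all models.

- $R$ has *width at most $w$* if every instant is covered by at most $w$ members. It has *finite width* if this holds for some $w$.
- $R$ has *duration at least $m$* if all members have length at least $m$.
- $R$ is *nest-free* if no member is contained in another.
- $R$ has the *exchange property* if $[a,d],[b,c]\in R$ and $a<b<c<d$ imply $[a,c],[b,d]\in R$.

Let $R_{\ge m}$ consist of the members of $R$ of length at least $m$. We call $R$ *eventually definable* if $R_{\ge m}=S_{\ge m}$ for some $m$ and some definable $S$.

## 3 Examples of maritime properties

Let an event mark the port calls of a vessel. The following queries are all first-order, and the results of Section 4 separate them.

**Voyages of $k$ legs.** Join each call to the $k$-th call after it. This query is nest-free, with width at most $k$ and duration at least $k$. It is definable without `overlaps`.

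**Voyages of one or two legs.** Join each call to each of the next two calls. This query has width 3 and the exchange property. Although it is naturally a disjunction, its members of length greater than 84 are defined by a single TPhL formula. Any such formula must use `overlaps`.

**Voyages of one or three legs.** For consecutive calls $a<b<c<d$, this query contains $[a,d]$ and $[b,c]$ but not $[a,c]$. The calls can be arbitrarily far apart, so the query is not even eventually definable. It becomes definable with disjunction.

**Arbitrary voyages.** Join each call to every later call. The width is infinite, so disjunction does not help. This query becomes definable with negation.

## 4 Expressiveness

We first establish the invariants of the language. We then treat, in increasing order of strength, the fragment without `overlaps`, the complete language, and its Boolean extensions.

### 4.1 Preliminaries

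We use two known results.

**Theorem 1** (Pitsikalis, Lisitsa and Totzke [10], using Kamp [8]). *Instantaneous and state formulae are expressible in FOMLO, and a state formula holds on disjoint intervals. Every FOMLO formula with one free variable is equivalent to an instantaneous formula.*

The translations of the LTL operators $\mathtt X$ and $\mathtt S$ printed in [10] are off by one instant at the end of a run. The following translations can be used instead. Here $\gamma=\alpha\wedge\neg\beta$, and $\mathtt U,\mathtt S$ are reflexive.

$$\begin{aligned}
\mathtt X\alpha&=\mathsf{start}(\neg\alpha\looparrowright\top)\vee(\alpha\wedge\neg\mathsf{start}(\alpha\looparrowright\top)),\\
\mathtt Y\alpha&=\mathsf{end}(\alpha\rightarrowtail\top)\vee(\alpha\wedge\neg\mathsf{start}(\alpha\rightarrowtail\top)),\\
\alpha\,\mathtt U\,\beta&=\beta\vee\bigl(\gamma\in(\mathsf{start}(\gamma\rightarrowtail\top)\looparrowright(\beta\wedge\mathtt Y\gamma))\bigr),\\
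\alpha\,\mathtt S\,\beta&=\beta\vee\bigl(\gamma\in((\gamma\wedge\mathtt Y\beta)\rightarrowtail\neg\gamma)\bigr).
\end{aligned}$$

Indeed, $\alpha\looparrowright\top$ holds on the unit intervals over which $\alpha$ turns false, and $\alpha\rightarrowtail\top$ extends from the start of a maximal run of $\alpha$ to the first instant after it, if any. The last two lines select the runs of $\gamma$ that are immediately followed, respectively preceded, by $\beta$.

**Theorem 2** (Rabinovich [11, Propositions 3.5 and 4.3]). *On pairs $x<y$ in $\mathbb N$, every FOMLO formula $\theta(x,y)$ is equivalent to a finite disjunction of statements of the following form: there are $x=z_0<\dots<z_n=y$ such that each $\alpha_j$ holds at $z_j$, and each $\beta_j$ holds at all instants strictly between $z_{j-1}$ and $z_j$. Here the $\alpha_j$ and $\beta_j$ are FOMLO formulae with one free variable.*

**Notation.** For sets of intervals, possibly including instants, let

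$$R;S=\{[x,y] : [x,z]\in R\text{ and }[z,y]\in S\text{ for some }z\}.$$

On queries this operation is `meets`. We take the minimum and maximum of two intervals endpoint by endpoint. These operations return the two given intervals unless one lies strictly inside the other at both ends. Hence *a query has the exchange property iff it is closed under $\min$ and $\max$.*

A *tiling* is a first-order query of width at most 1, and its members are *tiles*. Tiles may share an endpoint and may leave gaps, but no endpoint lies strictly inside a tile. State formulae and the empty dynamic predicates define tilings.

**Lemma 1.** *Every tiling is defined by a formula $\alpha$ `before` $\beta$ with $\alpha,\beta$ instantaneous.*

*Proof.* By Theorem 1, choose $\alpha$ and $\beta$ to hold at the left and right ends of tiles respectively. Every tile satisfies the formula. Conversely, if $[x,y]$ satisfies it, then a tile starts at $x$ and $y$ is the first right end after $x$. So $[x,y]$ is that tile. ∎

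**Lemma 2.** *Every definable query is first-order, has finite width and has the exchange property.*

*Proof.* First-order definability follows by induction from Theorem 1 and the table.

Given $\phi$ and $\psi$, let $G$ consist of the intervals $[v,u]$, $v<u$, from a right end of $\phi$ to a left end of $\psi$ with no instant of either kind in between. Its members join consecutive elements of one set of instants, so $G$ is a tiling. Moreover,

$$\phi\ \mathsf{before}\ \psi\;=\;\phi\,;G\,;\psi. \tag{1}$$

Thus every definable query is built from first-order sets of instants and tilings by six operations: composition, `overlaps`, `equals`, `starts`, `finishes` and `contains`.

*Exchange.* Sets of instants and tilings are linearly ordered endpoint by endpoint, so they are closed under $\min$ and $\max$. Each of the six operations is defined by an existentially quantified conjunction of memberships and inequalities. The relations $<$ and $\le$ are preserved by $\min$ and $\max$. Hence, if the arguments are closed, the pointwise minimum and maximum of two satisfying assignments are satisfying assignments. So the result is closed.

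*Width.* The result of `equals`, `starts`, `finishes` or `contains` is a subset of a durative argument. The same holds for the composition of a query with a set of instants. It remains to consider `meets` and `overlaps` on queries of widths at most $w_1$ and $w_2$.

A resulting interval that covers $t$ has two witnesses, at least one of which covers $t$. If the left witness $[x,v]$ covers $t$, there are at most $w_1$ choices for it. The right witness covers $v$, so there are then at most $w_2$ choices for it. If the right witness $[u,y]$ covers $t$, the left witness covers $u-1$, and the same count applies. The width is therefore at most $2w_1w_2$. ∎

In particular, TPhL cannot define $x<y$, or "$y-x$ is 1 or 3". Undefinability over basic models implies undefinability over all models, so the separation from DFO in [10] needs neither negation nor a dynamic predicate.

### 4.2 TPhL without `overlaps` and nest-free queries

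For $k\ge1$, call a query *$k$-simple* if it is first-order and nest-free, with width at most $k$ and duration at least $k$.

**Theorem 3.** *Over basic models, a query is definable without `overlaps` iff it is $k$-simple for some $k\ge1$. The $k$-simple queries are exactly the compositions of $k$ tilings.*

*Proof.* Tilings are 1-simple, and a first-order subset of a $k$-simple query is $k$-simple. Suppose that $R$ is $k$-simple and $S$ is $l$-simple. A nest-free set of intervals is the graph of a strictly increasing partial function, so $R;S$ is nest-free. Its duration is at least $k+l$. A member covering $t$ is determined by its factor that covers $t$, so its width is at most $k+l$. Hence $R;S$ is $(k+l)$-simple. By (1) and induction, every durative formula without `overlaps` defines a $k$-simple query for some $k$.

Conversely, let $R$ be $k$-simple. In a given model, list its members as $[x_0,y_0],[x_1,y_1],\dots$, with both endpoint sequences strictly increasing. For $0\le j\le k$ put

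$$z_i^j=\max(x_i+j,\ y_{i-k+j}),$$

omitting the second term if its index is negative.

For $i\ge k$ we have $y_{i-k}\le x_i$, since otherwise $k+1$ members would cover $x_i$. Hence $z_i^0=x_i$ for all $i$. The duration bound gives $z_i^k=y_i$. Comparing the maxima term by term gives, for $1\le j\le k$,

$$z_i^{j-1}<z_i^j\le z_{i+1}^{j-1},$$

where the second inequality applies if member $i+1$ exists.

It follows that $T_j=\{[z_i^{j-1},z_i^j]\}_i$ has width at most 1. It is first-order, because $z_i^j$ is found from $x_i$ by adding a constant and by going back at most $k$ members. For fixed $j$, the instants $z_i^j$ are distinct. Therefore $R=T_1;\dots;T_k$, which is definable without `overlaps` by Lemma 1. ∎

### 4.3 Expressiveness of TPhL

The relation `overlaps` supplies a limited form of choice. For a tiling $T$, a *chain* is a sequence of tiles, each starting where the previous one ends. Let $T^{[a,b]}$ consist of the intervals spanned by chains of between $a$ and $b$ tiles.

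**Lemma 3.** *For every tiling $T$, the query $T^{[6,13]}$ is definable.*

*Proof.* We claim that for $2\le a\le b$,

$$T^{[a,b]}\ \mathsf{overlaps}\ T^{[a,b]}=T^{[a+1,\,2b-1]}.$$

Suppose that chains of $n_1$ and $n_2$ tiles span $[x,v]$ and $[u,y]$, where $x<u<v<y$. Each instant is covered by at most one tile, so the chains share their tiles between $u$ and $v$. The number $o$ of shared tiles satisfies $1\le o<\min(n_1,n_2)$. Their union is thus a chain of $n_1+n_2-o$ tiles, and this number lies between $a+1$ and $2b-1$.

Conversely, take a chain of $n$ tiles with $a+1\le n\le2b-1$, and let $h=\min(b,n-1)$. Then $a\le h\le b$ and $h<n<2h$. Its first $h$ tiles and its last $h$ tiles witness `overlaps`.

Now $T^{[4,4]}=T;T;T;T$ is definable. Two applications of the claim give $T^{[5,7]}$ and then $T^{[6,13]}$. ∎

The next lemma is a form of the known description of sublattices of a product of two chains (see Topkis [12]).

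**Lemma 4.** *Let $R$ have the exchange property. Then $[x,y]\in R$ iff $x$ is the left end of a member, $y$ is the right end of a member, and $[x,y]$ both contains a member and is contained in a member.*

*Proof.* Necessity is clear. For sufficiency, take members $[x,y_0]$ and $[x_0,y]$, and members $[p',q']\subseteq[x,y]\subseteq[p,q]$. Then

$$\max([x,y_0],[p,q])=[x,y_1]\quad\text{and}\quad\max([x_0,y],[p',q'])=[x_1,y]$$

are members, with $y_1\ge y$ and $x_1\ge x$. Their minimum is $[x,y]$. ∎

We can now prove the main result.

**Theorem 4.** *Over basic models, the following hold.*

1. *Let $R$ have width at most $w$, where $w\ge1$, and duration at least $28w+1$. Then $R$ is definable in TPhL iff it is first-order and has the exchange property.*
2. *A first-order query $R$ is eventually definable iff it has finite width and $R_{\ge m}$ has the exchange property for some $m$.*

*Proof.* In part 1, necessity is Lemma 2. For sufficiency, the hard condition in Lemma 4 is containment in a member. We will construct a definable query $S$ such that

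$$R\subseteq S,\quad\text{and every member of }S\text{ is contained in a member of }R. \tag{2}$$

The query $S$ simulates a walk along a list of endpoints. In each round the walk either waits or advances one place. Even waiting consumes time, so we first set some time aside.

**Step 1: reserving time.** Put $K=28w$ and

$$Q=\{[x,y-K]:[x,y]\in R\}.$$

This is a first-order query of width at most $w$, and it is closed under $\min$ and $\max$. In a given model, let $e_0<e_1<\cdots$ be the finite or infinite list of all endpoints of its members. We need two facts.

*(a) Any $K$ consecutive integers include at most $2w$ of the $e_i$. In particular, $e_{i+2w}\ge e_i+K$ whenever $e_{i+2w}$ exists.*

Let $t$ be the last of these integers. If $[x,y]\in R$ and either $x$ or $y-K$ is among them, then $[x,y]$ covers $t$, because $y-x>K$. There are at most $w$ such members, and each contributes at most two endpoints.

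*(b) A member $[p,q]$ of $Q$ contains at most $2w$ of the $e_i$.*

If $[x,y]\in Q$ and $p\le x<q$, then $\max([x,y],[p,q])$ is a member that starts at $x$ and covers $q-1$. So there are at most $w$ such left ends $x$. If $[x,y]\in Q$ and $p<y\le q$, then $\min([x,y],[p,q])$ is a member that ends at $y$ and covers $p$. So there are at most $w$ such right ends $y$. Every $e_i$ in $[p,q]$ is of one of these two kinds.

**Step 2: separating the endpoints.** Define

$$s_i=\max\{e_h+7(i-h):\ \max(0,i-2w+1)\le h\le i\}.$$

The map $e_i\mapsto s_i$ is first-order, since it involves only constants and at most $2w$ consecutive entries of the list. We have

$$e_i\le s_i\le e_i+12w,\qquad s_{i+1}\ge s_i+7. \tag{3}$$

The lower bound on $s_i$ is the term $h=i$, and the upper bound follows from $e_h\le e_i-(i-h)$. For the last inequality, adding 7 to a term of $s_i$ gives a term of $s_{i+1}$, unless $h=i-2w+1$. In that case it gives $e_h+14w$, which is at most $e_{i+1}\le s_{i+1}$ by (a).

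Now let

$$\mathit{Entry}=\{[e_i,\ s_i+2w]\}_i,\qquad \mathit{Exit}=\{[s_i+14w,\ e_i+K]\}_i.$$

Both queries are first-order. By (3), they are nest-free and their members have lengths between $2w$ and $14w$. In either query, the members covering a given instant have their $e_i$ among $14w$ consecutive integers. By (a), both have width at most $2w$. They are therefore $2w$-simple, and definable by Theorem 3.

**Step 3: one round.** Put $c_i^r=s_i+2w+6r$ for $0\le r\le2w$. For $r<2w$, call the index $i$ *open in round $r$* if $i\ge r$, the endpoint $e_{i+1}$ exists, and $[e_{i-r},e_{i+1}]$ is contained in a member of $Q$. For fixed $r$, this is a first-order property of $e_i$.

Let $T_r$ consist of

- the six unit intervals between $c_i^r$ and $c_i^r+6$, for every $i$, and
- the interval $[c_i^r+6,\ c_{i+1}^r]$, for every $i$ open in round $r$.

By (3), $T_r$ is a tiling. By Theorem 1, there are instantaneous formulae $\gamma_r$ that hold exactly at the instants $c_i^r$. By Lemma 3, the query

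$$W_r=\gamma_r\ \mathsf{starts}\ \bigl(\gamma_{r+1}\ \mathsf{finishes}\ T_r^{[6,13]}\bigr)$$

is definable.

A chain of $T_r$ from $c_i^r$ to $c_j^{r+1}=c_j^r+6$ exists iff $j\ge i$ and all of $i,\dots,j-1$ are open in round $r$. It then has $6+7(j-i)$ tiles. Consequently,

$$W_r=\{[c_i^r,c_i^{r+1}]\}_i\ \cup\ \{[c_i^r,c_{i+1}^{r+1}]: i\text{ is open in round }r\}.$$

**Step 4: the walk.** Consider the definable query

$$S=\mathit{Entry}\,;W_0;\dots;W_{2w-1}\,;\mathit{Exit}.$$

We have $c_i^0=s_i+2w$ and $c_i^{2w}=s_i+14w$. So $S$ consists of the intervals $[e_i,e_j+K]$ for which a walk of $2w$ rounds leads from index $i$ to index $j$. In each round, the walk stays where it is or advances by one from an index open in that round. We verify (2).

A member of $R$ has the form $[e_i,e_j+K]$ with $[e_i,e_j]\in Q$. By (b), $j-i<2w$. For $r<j-i$, the index $i+r$ is open in round $r$, because $[e_i,e_{i+r+1}]\subseteq[e_i,e_j]$. The walk can therefore advance in the first $j-i$ rounds and then wait. Hence $R\subseteq S$.

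Conversely, take a walk from $i$ to $j$. If $j=i$, then $e_i$ lies in a member of $Q$, being an endpoint. If $j>i$, let the last advance occur in round $r$. Then $j-1$ is open in round $r$, so $[e_{j-1-r},e_j]$ is contained in a member of $Q$. At most $r$ advances occurred earlier, so $i\ge j-1-r$. In both cases some $[p,q]\in Q$ satisfies $p\le e_i\le e_j\le q$. Thus $[e_i,e_j+K]\subseteq[p,q+K]\in R$, which proves (2).

**Step 5: the formula.** Let

$$N=\{[p+1,q-1]:[p,q]\text{ is an inclusion-minimal member of }R\}.$$

This query is first-order and nest-free, with width at most $w$ and duration at least $28w-1\ge w$. It is definable by Theorem 3. An interval contains a member of $R$ iff it contains a member of $N$ strictly at both ends.

Let $\alpha$ and $\beta$ hold at the left and right ends of members of $R$. By (2) and Lemma 4,

$$R=\alpha\ \mathsf{starts}\ \bigl(\beta\ \mathsf{finishes}\ (S\ \mathsf{contains}\ N)\bigr).$$

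All the formulae used depend only on $w$ and on the first-order definition of $R$, and not on the model. This proves part 1.

For part 2, note that restricting to lengths at least $m$ preserves the exchange property, since an exchange produces intervals longer than the inner one. If $R_{\ge m}=S_{\ge m}$ with $S$ definable, then $R_{\ge m}$ has finite width and the exchange property by Lemma 2. At most $m^2$ shorter intervals cover any instant, so $R$ has finite width. Conversely, if $R$ has width at most $w\ge1$ and $R_{\ge m}$ has the exchange property, apply part 1 to $R_{\ge\max(m,\,28w+1)}$. ∎

A duration bound linear in the width is unavoidable.

**Theorem 5.** *For every $w\ge2$ there is an undefinable first-order query with the exchange property, width at most $w$ and duration at least $w-1$.*

*Proof.* Let $R$ consist of all intervals of length $w$ if $e$ holds at 0, and of all intervals of length $w-1$ otherwise. It is first-order and nest-free, and it satisfies the stated bounds.

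Let $e$ hold everywhere in $\mathcal M_1$ and nowhere in $\mathcal M_0$, with all other predicates empty. In both models, a first-order set of instants is definable in $(\mathbb N,<)$, and hence is finite or cofinite.

For $D\subseteq\mathbb N$, let $I_D$ be the set of all intervals whose length is in $D$. Say that two sets of intervals *agree late* if, for some $n$, they have the same members starting after $n$. We claim that every formula $\phi$ has one set $D_\phi$ such that, in each of the two models, $\phi$ agrees late with $\emptyset$ or with $I_{D_\phi}$.

For a first-order set of instants, take $D=\{0\}$. For a tiling, take $D=\{1\}$: either it has finitely many tiles, or every sufficiently late instant starts a tile, and these tiles must have length 1.

By (1), it remains to consider the six operations in the proof of Lemma 2. Each inspects only subintervals of the current interval, so it respects late agreement. Each returns $\emptyset$ if an argument is empty. Each is invariant under translation, so it maps $I_D$ and $I_{D'}$ to a set $I_{D''}$ determined by $D$, $D'$ and the operation. The claim follows by induction.

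If $\phi$ defined $R$, then $\mathcal M_1$ would give $D_\phi=\{w\}$, while $\mathcal M_0$ would give $D_\phi=\{w-1\}$. ∎

### 4.4 Boolean extensions, HS and CDT

Let TPhL$^\vee$ allow the disjunction of two durative formulae as a dynamic formula. Let TPhL$^\neg$ allow negation in the same way, interpreted as complement among the intervals $[x,y]$ with $x<y<\infty$.

**Theorem 6.** *Over basic models:*

1. *TPhL$^\vee$ defines exactly the first-order queries of finite width. Such a query of width at most $w\ge1$ is a union of $2w-1$ queries definable in TPhL without `overlaps`.*
2. *TPhL$^\neg$ defines exactly the first-order queries.*

*Proof.* Both extensions have first-order semantics.

For part 1, the width argument in Lemma 2 does not use the exchange property, and the width of a union is at most the sum of the widths. Conversely, let $R$ be first-order, of width at most $w$. Define the *depth* of a member $J$ as the largest $d$ for which there are members $J=J_1\subsetneq\dots\subsetneq J_d$. All of these cover the left end of $J$, so $d\le w$.

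The members of a given depth and of length at least $w$ form a $w$-simple query. For $1\le\ell<w$, the members of length $\ell$ form an $\ell$-simple query. These $2w-1$ queries have union $R$, and Theorem 3 applies to each.

For part 2, negation and `equals` give disjunction. The formula $\mathit{All}=\neg(\bot\ \mathsf{before}\ \bot)$ holds on every interval. By Theorem 1, the $j$-th segment of a statement in Theorem 2 is defined by

$$\alpha_{j-1}\ \mathsf{starts}\ \bigl(\alpha_j\ \mathsf{finishes}\ \neg(\mathit{All}\ \mathsf{contains}\ \neg\beta_j)\bigr).$$

The segments are joined by `meets`. ∎

For the comparison with interval logics, we use their semantics with point intervals. Events and state marks become letters that hold at the corresponding point intervals, and formulae are compared on intervals with $x<y$. HS has Boolean connectives, modalities $\langle B\rangle$ and $\langle E\rangle$ for proper prefixes and suffixes, and their converses $\langle\bar B\rangle$ and $\langle\bar E\rangle$ [5]. CDT expresses all of these, has composition as its chop operator, and has first-order semantics [13].

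**Theorem 7.** *Over basic models, TPhL is strictly less expressive than TPhL$^\vee$, which is strictly less expressive than HS. TPhL$^\neg$ and CDT are equally expressive.*

*Proof.* In HS put

$$\pi=\neg\langle B\rangle\top,\qquad \mathit{first}(\alpha)=\langle B\rangle(\pi\wedge\alpha),\qquad \mathit{last}(\alpha)=\langle E\rangle(\pi\wedge\alpha).$$

The formula $\mathit{inside}(\alpha)=\neg\langle B\rangle\mathit{last}(\neg\alpha)$ says that $\alpha$ holds at all interior instants. On point intervals, strict until and since are expressed by

$$\langle\bar B\rangle(\mathit{inside}(\alpha)\wedge\mathit{last}(\beta))\quad\text{and}\quad\langle\bar E\rangle(\mathit{inside}(\alpha)\wedge\mathit{first}(\beta)).$$

By Kamp's theorem, HS therefore defines every first-order set of instants. It also defines each segment in Theorem 2, and CDT can compose the segments. So CDT defines exactly the first-order queries, as does TPhL$^\neg$.

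By Theorems 3 and 6, to embed TPhL$^\vee$ in HS it suffices to define a $k$-simple query $R$. Let $\beta$ hold at its right ends. For $j<k$, let $\alpha_j$ hold at a left end $x$ if exactly $j$ right ends lie strictly inside the member starting at $x$. Those right ends belong to earlier members covering $x$, so every left end satisfies some $\alpha_j$.

Put $C_0=\top$ and $C_{j+1}=\langle B\rangle(\mathit{last}(\beta)\wedge C_j)$. Then $C_j$ says that $\beta$ holds at $j$ or more interior instants. Hence $R$ is defined by

$$\bigvee_{j<k}\bigl(\mathit{first}(\alpha_j)\wedge\mathit{last}(\beta)\wedge C_j\wedge\neg C_{j+1}\bigr).$$

For strictness, "length 1 or 3" has finite width but lacks the exchange property, and the HS formula $\top$ has infinite width. ∎

## 5 Deciding definability

**Theorem 8.** *Given a FOMLO formula $\theta(x,y)$, it is decidable whether its query over basic models is (i) definable in TPhL$^\vee$, (ii) definable in TPhL without `overlaps`, and (iii) eventually definable in TPhL.*

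*Proof.* We use Büchi's theorem [2]: monadic second-order formulae over $(\mathbb N,<)$ translate effectively into Büchi automata, and their validity is decidable. That the state marks encode disjoint intervals is a first-order condition.

For a FOMLO formula $\chi(t,\bar z)$, we can decide whether the sets $\{t:\chi(t,\bar z)\}$ have bounded size over all models and all $\bar z$. Their characteristic sequences form an effectively $\omega$-regular language. Take a Büchi automaton for it and delete the states that occur in no accepting run. If a transition labelled 1 lies on a cycle, pumping gives arbitrarily many 1s. Otherwise a run uses each such transition at most once, and the size is bounded.

Let $R$ be the query of $\theta$. Its width is finite iff the members covering an instant $z$ have boundedly many left ends and boundedly many right ends. These are two instances of the test above, so Theorem 6 decides (i).

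If the width is infinite, (ii) and (iii) fail. Otherwise find the least width bound $w\ge1$ by successive validity tests. By Theorem 3, (ii) holds iff $R$ is nest-free and has duration at least $w$. This is another validity test.

Finally, let $\chi(t,a,b,c,d)$ say that $a<b<c<d$ violate the exchange property and that $b\le t<c$. Some $R_{\ge m}$ has the exchange property iff $c-b$ is bounded over all violations. The test above decides this, and Theorem 4 gives (iii). ∎

## 6 Related work & Discussion

The closest work is that of Pitsikalis, Lisitsa and Totzke [10], from which we take the language and Theorem 1. We are not aware of a later characterisation of its dynamic formulae. Bozzelli et al. [1] proved that trace-based HS under homogeneity is as expressive as LTL for model checking. Clement, Erlich and Ledent [3] proved a Kamp theorem for pomset languages with bounded concurrency. In their setting the overlapping activities are the input, whereas here they are the output of a formula.

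Translations of first-order binary relations into path expressions are known from Marx [9] for trees and from Fortin [4] for linear orders. Fortin also shows that composition and intersection preserve her *interval-preserving* relations, an invariant in the same spirit as Lemma 2. Those completeness results allow union, as does Theorem 2, from which the second part of Theorem 6 follows directly. Theorems 3 and 4 concern a language with neither union nor complement.

Two ingredients come from outside temporal logic. Preservation of closure operations under conjunction and existential quantification is a standard tool in constraint satisfaction [6, 7]. The structure of sublattices behind Lemma 4 goes back to Topkis [12].

In summary, over event and state inputs and on sufficiently long bounded intervals, TPhL defines exactly the first-order queries of finite width with the exchange property. For $w\ge2$, the least duration that guarantees definability at width $w$ lies between $w$ and $28w+1$.

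Several questions remain open. We have not characterised exact definability with `overlaps` below the duration threshold, where Theorem 5 shows that further invariants appear. Our completeness results also do not cover dynamic input predicates or unbounded output intervals. Finally, we have not tried to minimise the size of the formulae constructed.
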